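\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Be}{\operatorname{Be}}
\newcommand{\ph}{\varphi}
\newcommand{\calA}{\mathcal A}
\newcommand{\calF}{\mathcal F}
\newcommand{\calS}{\mathcal S}
\newcommand{\calO}{\mathcal O}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf Recovery of the mixing density in Wishart mixtures without the curse of dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study estimation of the density of a random $r\times r$ covariance matrix that is seen only through a Wishart matrix with $m$ degrees of freedom. To escape the curse of dimensionality in this problem, Pensky (2016) proposed to expand the density over a dictionary of inverse Wishart densities. Her risk bound needs a compatibility condition and involves the inverse images of the dictionary functions. We show that the size of these images is exponential in $r^2$.

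We then prove that the dictionary does remove the curse. Let its elements have $\nu$ degrees of freedom and arbitrary scale matrices, and let $m,\nu\ge4r$. On linear combinations of $s$ elements, the Wishart mixing operator has a H\"older continuous inverse in $L^1$, with constant $2s$ and an exponent of order $\min(1,m/\nu)$. Neither quantity depends on $r$. No compatibility, separation or boundedness condition is imposed. Hence, for bounded $\nu/m$, every mixture of $s$ elements can be estimated to total variation accuracy $\epsilon$ from $r^2(s/\epsilon)^{O(1)}\log(m+\nu)$ observations. A minimax lower bound shows that the order of the exponent is sharp.

The proof rests on an exact way of splitting one matrix $F$ observation into two independent ones.

\vspace{2mm}\noindent{\bf AMS Subject Classification}: Primary: 62G07. Secondary: 62C12, 62H10.
\end{abstract}

\section{Introduction}

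Let $X_1,\dots,X_n$ be independent positive definite $r\times r$ matrices with an unknown density $f$. They are not observed. We see matrices $Y_i$ which, given $X_i$, have the Wishart distribution $W(m,X_i)$, for instance the scatter matrices of $n$ normal samples of size $m$. Writing $g(Y|X)$ for the Wishart density, the density of the data is
\begin{equation}\label{model}
q(Y)=(Qf)(Y)=\int g(Y|X)f(X)\,dX .
\end{equation}
The goal is to recover $f$, which can then serve as a prior for new covariance matrices.

Equation \eqref{model} is severely ill-posed. Over Sobolev classes, Haff, Kim, Koo and Richards \cite{haff} obtained rates that are logarithmic in $n$, and these cannot be improved even for $r=2$. In addition, $f$ is a function of $r(r+1)/2$ variables. Pensky \cite[Section 9.1]{pensky} chose this problem to illustrate what overcomplete dictionaries can offer in high dimension. She expanded $f$ over inverse Wishart densities
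\begin{equation}\label{dict}
\ph_A(X)=\frac{|A|^{\nu/2}}{2^{\nu r/2}\,\Gamma_r(\nu/2)}\,|X|^{-(\nu+r+1)/2}\exp\{-\Tr(AX^{-1})/2\}.
\end{equation}
The choice is natural, since mixtures of conjugate priors are flexible and have explicit posteriors \cite{dalal}. Her method solves $Q^*\psi=\ph_A/\|\ph_A\|_2$ for each dictionary function and passes the sample means of the solutions to a weighted Lasso.

The resulting oracle inequality has two weak points. It needs a compatibility condition, which excludes dictionaries with similar elements. It is also proportional to the squared norms of the inverse images $\psi$, and we show below that it says nothing unless $n\ge e^{cr^2}$. Later work on dictionaries in inverse problems weakens the first requirement, by random dictionaries \cite{gupta} or by model selection and aggregation \cite{adp}, but retains the inverse images.

More is known for Gaussian mixtures. Kim and Sen \cite{kimsen} obtain polynomial deconvolution rates on the real line when the prior is a mixture of conjugate densities. In high dimension, there are nearly optimal bounds for estimating the {\em observed} density \cite{ashtiani} and dimension-free comparisons between divergences \cite{leema}. For the {\em mixing} density in \eqref{model}, we know of no bound that is polynomial in both $r$ and the number of components.

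The objective of this paper is to supply one. We prove that, if $m,\nu\ge4r$, then
\begin{equation}\label{intro}
\|h\|_1\le 2s\,\|Qh\|_1^{\,c_0\min(1,m/\nu)}\qquad\text{for all}\quad h=\sum_{j=1}^s\theta_j\ph_{A_j},\quad\sum_{j=1}^s|\theta_j|\le1,
\end{equation}
where $c_0>0$ is an absolute constant. Thus any sparse mixture that fits the data well is close to $f$, even when its individual components cannot be estimated. Unlike \cite{pensky}, we take $\nu$ to be the same for all dictionary functions. On the other hand, we allow the whole continuum of scale matrices, and we allow $\nu>m$.

The main step resembles data fission \cite{leiner}, which turns one Gaussian observation into two independent ones and has been applied to Gaussian mixtures in \cite{tuan}. Dividing the $m$ normal vectors into two groups does not work here, since both groups share $X_i$. We show that an exact splitting exists nevertheless, once $A$ is replaced by its Cayley transform. The two halves give a kernel of rank at most $s$, and the low rank allows us to evaluate both at the same point, where their leading fluctuations cancel. What remains of the noise is removed by extrapolation to infinitely many degrees of freedom. This last device is related to simulation--extrapolation \cite{cook} and to the extrapolation in inverse dimension in \cite{chen}.

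After fixing notation in Section \ref{sec:not}, we compute the cost of inverse images in Section \ref{sec:price}. Section \ref{sec:main} contains the stability theorem, Section \ref{sec:est} the oracle inequalities and Section \ref{sec:low} the lower bound. Section \ref{sec:disc} is a discussion, and all proofs are collected in Section \ref{sec:proofs}.

\section{Notations}\label{sec:not}

\begin{itemize}
\item $|A|$, $\|A\|$, $\|A\|_F$ and $\sigma_{\min}(A)$ are the determinant, spectral norm, Frobenius norm and least singular value of a matrix. Inequalities between symmetric matrices refer to the positive definite order. For functions, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the Lebesgue norms on the cone $\{X>0\}$.

\item $c$ and $C$, with or without subscripts, are positive absolute constants. We put $M=\min(m,\nu)$.

\item Degrees of freedom may be any real numbers exceeding $r-1$. The matrix beta law $\Be(a,b)$ has density proportional to $|B|^{(a-r-1)/2}|I-B|^{(b-r-1)/2}$ on $0<B<I$. For symmetric $H>-I$, let
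\[
\ell_{a,b}(H,B)=|I+H|^{a/2}\,|I+HB|^{-(a+b)/2}.
\]

\item $q_A=Q\ph_A$ is the matrix $F$ density, proportional to $|A|^{\nu/2}|Y|^{(m-r-1)/2}|A+Y|^{-(\nu+m)/2}$. If $Y$ has density $q_I$, then $B=(I+Y)^{-1}\sim\Be(\nu,m)$ and $q_A(Y)/q_I(Y)=\ell_{\nu,m}(A-I,B)$. This is true for all degrees of freedom, so
\begin{equation}\label{mean1}
\EE\,\ell_{a,b}(H,B)=1\quad\text{if }B\sim\Be(a,b).
\end{equation}

\item $\kappa(A,A')=|A|^{1/2}|A'|^{1/2}/|(A+A')/2|$, which lies in $(0,1]$.
\end{itemize}

\section{The price of exact inverse images}\label{sec:price}

Consider the most favourable case, in which $f$ is itself a dictionary function. The adjoint of $Q$ is given by $(Q^*\psi)(X)=\EE[\psi(Y)\,|\,X]$.

\begin{proposition}\label{prop:price}
Let $f=\ph_A$ and $Q^*\psi=\ph_A/\|\ph_A\|_2$. Then
\[
\|\psi\|_\infty^2\ \ge\ \EE\,\psi^2(Y_1)\ \ge\ (4/3)^{r(r+1)/4}\,\|f\|_2^2 .
\]
\end{proposition}

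The variance term in \cite[Theorem 4 and Corollary 2]{pensky} charges at least $\|\psi\|_\infty^2/n$ for this one function. For $n<(4/3)^{r(r+1)/4}$ the charge exceeds $\|f\|_2^2$, the loss of the zero estimator. Since $\EE\psi(Y_1)=\|f\|_2$, replacing $\|\psi\|_\infty^2$ by the variance of $\psi(Y_1)$ does not help. We therefore work in $L^1$ and do not invert the dictionary functions one at a time.

\section{Stability of the solution over the dictionary}\label{sec:main}

The only assumption concerns the degrees of freedom.

\medskip\noindent{\bf (A)}\quad $m\ge4r$ and $\nu\ge4r$.

\begin{theorem}\label{th:main}
There is an absolute constant $c_0\in(0,1)$ with the following property. Let Assumption {\bf A} hold and put
\begin{equation}\label{alpha}
\alpha=c_0\min(1,m/\nu).
\end{equation}
Then, for every $s\ge1$, all matrices $A_1,\dots,A_s>0$ and all real $\theta_j$ with $\sum_j|\theta_j|\le1$, the function $h=\sum_j\theta_j\ph_{A_j}$ satisfies
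\[
\|h\|_1\le2s\,\|Qh\|_1^{\alpha}.
\]
\end{theorem}

In the setting of \cite{pensky} one has $\nu<m$, so $\alpha=c_0$ there. Theorem \ref{th:main} is derived from two lemmas. In both, $h$ is as in the theorem and $\delta=\|Qh\|_1\le1$. The first is the splitting announced in the Introduction.

\begin{lemma}\label{lem:split}
Let Assumption {\bf A} hold, $M/2\le k\le3M/4$ and $r-1<b\le M/2$. Put $D_j=(A_j+I)^{-1}(A_j-I)$. If $B_1,B_2$ are independent with law $\Be(k,b)$, then
\[
\EE\,\Big|\sum_j\theta_j\,\ell_{k,b}(D_j,B_1)\,\ell_{k,b}(-D_j,B_2)\Big|\le\delta .
\]
\end{lemma}

The left-hand side is the $L^1$ norm of the same signed mixture in an experiment with two observations that are independent given $j$. The second lemma converts this bound into a pointwise one.

\begin{lemma}\label{lem:kernel}
Let Assumption {\bf A} hold and $M/2\le k\le3M/4$. Then
\[
\sup_{A>0}\,\Big|\sum_j\theta_j\,\kappa(A_j,A)^k\Big|\le Cs^2\delta^{c}.
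\]
\end{lemma}

\begin{remark}{\bf (The role of sparsity)}\rm\
When $m=\nu$, the sum $\sum_j\theta_j\kappa(A_j,A)^\nu$ is the value of $Qh$ at $Y=A$, divided by $q_A(A)$. In high dimension, a sample from $q_A$ falls far from $A$. Lemma \ref{lem:kernel} therefore bounds quantities that the data do not show directly, and this is where the number of components enters.
\end{remark}

\section{Recovery of the mixing density}\label{sec:est}

Let $\calA$ be a set of positive definite matrices, and let $\calF_s$ consist of the convex combinations of at most $s$ functions $\ph_A$, $A\in\calA$. Let $\calS_s$ be the class of sets
\[
\Big\{Y:\ \sum_{j=1}^{2s}t_jq_{A_j}(Y)>0\Big\},\qquad t_j\in\mathbb R,\quad A_j\in\calA .
\]
Write $\PP_n$ for the empirical measure of $Y_1,\dots,Y_n$. Following the minimum distance method of Yatracos (see \cite{dl}), let $\hat f\in\calF_s$ minimize
\[
\Delta(u)=\sup_{S\in\calS_s}\Big|\int_SQu-\PP_n(S)\Big|
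\]
over $u\in\calF_s$, up to an error of $1/n$.

\begin{theorem}\label{th:oracle}
Let Assumption {\bf A} hold. If $\calA$ has $p$ elements, put $V=s\log(p(n+1))$. If $\calA$ is the whole cone and $m+\nu$ is an even integer, put $V=sr^2\log(ns(m+\nu))$. Then, for every density $f$,
\begin{equation}\label{oracle}
\EE\|\hat f-f\|_1\le\inf_{u\in\calF_s}\Big\{\|f-u\|_1+Cs\Big(\|f-u\|_1+\sqrt{V/n}\Big)^{\alpha}\Big\}.
\end{equation}
If $\calA$ has $p$ elements and $f\in\calF_p$, then the maximum likelihood estimator $\tilde f$ over $\calF_p$ satisfies
\begin{equation}\label{mle}
\EE\|\tilde f-f\|_1\le Cp\,\big(p\log(n+1)/n\big)^{\alpha/4}.
\end{equation}
\end{theorem}

For a finite dictionary, $r$ does not appear in these bounds at all. For the whole cone, solving \eqref{oracle} for $n$ gives the following statement.

\begin{corollary}
Let Assumption {\bf A} hold, let $m+\nu$ be even and $0<\epsilon<1$. Every mixture $f$ of $s$ densities \eqref{dict}, with unknown and unrestricted weights and scale matrices, is estimated with $\EE\|\hat f-f\|_1\le\epsilon$ as soon as
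\[
n\ge r^2\,\log(m+\nu)\,(2s/\epsilon)^{C\max(1,\nu/m)} .
\]
\end{corollary}

\begin{remark}{\bf (Estimation by a density)}\rm\
It was suggested in \cite[Section 7]{pensky} that restricting the coefficients to the simplex should weaken the compatibility condition. In the present problem, \eqref{mle} shows that a convex program over the simplex, with no penalty and no compatibility condition, has polynomial sample complexity. Moreover, $\hat f$ is a genuine prior. For any future likelihood, the $L^1$ distance between the posteriors based on $\hat f$ and on $f$, averaged over the future data, is at most $2\|\hat f-f\|_1$.
\end{remark}

\section{Discussion of the exponent}\label{sec:low}

The exponent \eqref{alpha} deteriorates when the dictionary functions are much more concentrated than the Wishart noise. No estimator can avoid this.

\begin{theorem}\label{th:low}
Fix $r\ge1$, $\rho\in(0,1)$ and $n\ge n_0(\rho)$. Let $m,\nu\to\infty$ with $m/(m+\nu)\to\rho$. There are dictionaries with $p\le C(\log n)^{3/2}$ elements for which
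\[
\liminf\ \inf_{\bar f}\ \sup_{f\in\calF_p}\EE\|\bar f-f\|_1\ge c\,n^{-\rho/2},
\]
where the infimum is over all estimators.
\end{theorem}

The ratio $m/(m+\nu)$ is within a factor of two of $\min(1,m/\nu)$. So, among bounds whose constants are uniform in the degrees of freedom, the power of $n$ in Theorem \ref{th:oracle} is optimal up to an absolute factor. The same then holds for $\alpha$ in Theorem \ref{th:main}.

\section{Discussion}\label{sec:disc}

We have shown that a sparse representation by inverse Wishart densities reduces the ill-posed problem \eqref{model} to ordinary density estimation, with a polynomial loss that does not depend on the dimension. This achieves the aim stated for this example in \cite{pensky}, although by a different estimator.

The results have limitations. We determine the order of the exponent but not its value, and the constant $c_0$ given by the proof is small. The approximation error enters \eqref{oracle} with the power $\alpha$. We give no efficient algorithm for $\hat f$, and the convex estimator $\tilde f$ pays a power of $p$ in place of $\log p$. Finally, Lemma \ref{lem:split} uses both a common $\nu$ and a surplus of degrees of freedom over $r$. Dictionaries with several values of $\nu$, and the range $\min(m,\nu)<4r$, remain open.

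\section{Proofs}\label{sec:proofs}

We begin with three elementary lemmas. The first is the comparison of total variation with the trace norm familiar from quantum detection theory \cite{helstrom}.

\begin{lemma}\label{lem:trace}
$\ \|h\|_1^2\le s\sum_{i,j}\theta_i\theta_j\,\kappa(A_i,A_j)^\nu$.
\end{lemma}

\noindent{\bf Proof.} The kernel $\sum_j\theta_j\sqrt{\ph_{A_j}(X)\ph_{A_j}(X')}$ defines a self-adjoint operator of rank at most $s$ on $L^2$. Write it as $\sum_i\lambda_ie_i(X)e_i(X')$ with orthonormal $e_i$ in the span of the $\sqrt{\ph_{A_j}}$. Then $h=\sum_i\lambda_ie_i^2$, so
\[
\|h\|_1^2\le s\sum_i\lambda_i^2=s\sum_{i,j}\theta_i\theta_j\Big(\int\sqrt{\ph_{A_i}\ph_{A_j}}\Big)^2.
\]
By \eqref{dict}, the last integral equals $\kappa(A_i,A_j)^{\nu/2}$. \hfill$\Box$

\begin{lemma}\label{lem:diag}
Let $B_1,B_2$ be independent with the same positive density on an open set. Let $K(x,y)=\sum_{j\le s}u_j(x)v_j(y)$, where $u_j,v_j$ are continuous and integrable with respect to this density. Then
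\[
\EE|K(B_1,B_1)|^{1/2}\le s\,\big(\EE|K(B_1,B_2)|\big)^{1/2}.
\]
\end{lemma}

\noindent{\bf Proof.} By Auerbach's lemma and the Hahn--Banach theorem, the span of the $u_j$ has a basis $e_i$ with $\EE|e_i(B_1)|=1$ whose coordinate functionals are represented by functions bounded by one. Let $e_l'$ be such a basis for the span of the $v_j$. Each coefficient of $K$ in the basis $e_i(x)e'_l(y)$ is then at most $\EE|K(B_1,B_2)|$ in modulus. Hence
\[
|K(x,x)|\le\EE|K(B_1,B_2)|\ \sum_i|e_i(x)|\ \sum_l|e'_l(x)|.
\]
Take square roots and apply the Cauchy--Schwarz inequality. \hfill$\Box$

\medskip
The third lemma is a form of the classical two-constants theorem.

\begin{lemma}\label{lem:two}
Let $\calO\subset\mathbb C$ be the right half-plane, or the set of points within a given distance of a real segment, and let $g_\calO$ be its Green function. Let $E\subset\calO\cap\mathbb R$ be compact with positive length, and put $P(z)=\int_Eg_\calO(z,x)\,dx$. If $G$ is holomorphic, $|G|\le1$ on $\calO$ and $|G|\le\epsilon\le1$ on $E$, then $|G(z)|\le\epsilon^{P(z)/\sup P}$.
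\end{lemma}

\noindent{\bf Proof.} We may assume $\epsilon>0$. The function $P$ is bounded, continuous and harmonic off $E$, and it vanishes on the boundary of $\calO$, including infinity. Apply the maximum principle on $\calO\setminus E$ to $\log|G|+\log(1/\epsilon)\,P/\sup P$. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Lemma \ref{lem:split}.}
Call a function a {\em positive mixture} of a family of functions if it is their integral against a nonnegative measure. Let $D=(A+I)^{-1}(A-I)$, so that $\|D\|<1$. We first show that, for fixed $0<B_1,B_2<I$,
\begin{equation}\label{mix}
\ell_{k,b}(D,B_1)\,\ell_{k,b}(-D,B_2)=\int q_A(Y)\,\mu_{B_1,B_2}(dY)\qquad\text{for all }A>0,
\end{equation}
with a nonnegative measure $\mu_{B_1,B_2}$. The construction is explicit, so the measure depends measurably on $B_1,B_2$. Put $N=\nu+m$ and $t=\lceil M-r\rceil$. By Assumption {\bf A}, each of
\[
\nu-t,\quad m-t,\quad t-b,\quad \nu-k,\quad m-k
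\]
exceeds $r-1$.

\medskip\noindent{\em Step 1. For $Z_0>0$, the function $S\mapsto|S+Z_0|^t|S|^{-(m+t)/2}$ is a positive mixture of the functions $S\mapsto|S+Z|^{-N/2}$, $Z>0$.}

By a congruence we may take $Z_0=I$. We use two standard facts about the zonal polynomials $C_\pi$, indexed by partitions $\pi=(\pi_1\ge\dots\ge\pi_r\ge0)$; see \cite[Chapter 7]{muirhead} and \cite[Chapters XI--XII]{fk}. First, the binomial expansion with the integer exponent $t$ reads
\begin{equation}\label{binom}
|I+S|^t=\sum_{\pi:\ \pi_1\le t}\frac{C_\pi(S)}{(\pi_1+\dots+\pi_r)!}\ \prod_{i=1}^r\prod_{l=0}^{\pi_i-1}\Big(t+\frac{i-1}2-l\Big),
\end{equation}
and all its coefficients are positive. Second, $C_\pi(S)$ is a positive multiple of the average of $\Delta_\pi(OSO^T)$ over orthogonal matrices $O$. Here $\Delta_\pi(S)=\prod_i|S_{[i]}|^{\pi_i-\pi_{i+1}}$, where $S_{[i]}$ is the leading $i\times i$ block and $\pi_{r+1}=0$.

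If $S=LL^T$ with $L$ lower triangular, then $\Delta_\pi(LZL^T)=\Delta_\pi(S)\Delta_\pi(Z)$. The substitution $Z\to LZL^T$ therefore gives Gindikin's formula
\[
\int_{Z>0}\Delta_\pi(Z)\,|Z|^{(\nu-t-r-1)/2}\,|S+Z|^{-N/2}\,dZ=J_\pi\,\Delta_\pi(S)\,|S|^{-(m+t)/2},
\]
where $J_\pi>0$ is the value of the integral at $S=I$. For $\pi_1\le t$ we have $\Delta_\pi(Z)\le|I+Z|^t$. The integrand of $J_\pi$ is thus bounded by a multiple of a matrix $F$ density with degrees of freedom $\nu-t$ and $m-t$, and $J_\pi<\infty$. Replace $S$ by $OSO^T$, average over $O$, and sum according to \eqref{binom}. This proves Step 1.

\medskip\noindent{\em Step 2. The function $A\mapsto\ell_{\nu,t}(D,B_1)\,\ell_{m,t}(-D,B_2)$ is a positive mixture of the functions $A\mapsto q_A(Y)$.}

In this step, $\propto$ hides positive factors that do not depend on $A$. Put
\[
Y_-=(I-B_1)(I+B_1)^{-1},\qquad Y_+=(I+B_2)(I-B_2)^{-1},
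\]
so that $0<Y_-<I<Y_+$. Then
\[
|I+D|\propto\frac{|A|}{|A+I|},\quad |I-D|\propto\frac1{|A+I|},\quad
|I+DB_1|\propto\frac{|A+Y_-|}{|A+I|},\quad |I-DB_2|\propto\frac{|A+Y_+|}{|A+I|}.
\]
The function in question is therefore proportional to
\begin{equation}\label{three}
|A|^{\nu/2}\,|A+I|^{t}\,|A+Y_-|^{-(\nu+t)/2}\,|A+Y_+|^{-(m+t)/2}.
\end{equation}
Let $R=(Y_+-Y_-)^{1/2}$ and $S=I+R(A+Y_-)^{-1}R$. For $Z\ge0$, let $Y(Z)=Y_-+R(I+Z)^{-1}R$. Then
\begin{equation}\label{mob}
|A+Y(Z)|=|A+Y_-|\,|S+Z|/|I+Z| .
\end{equation}
We have $Y(0)=Y_+$. Because $Y_-<I<Y_+$, we also have $Y(Z_0)=I$ for some $Z_0>0$ that does not depend on $A$. Hence \eqref{three} is proportional to
\[
|A|^{\nu/2}\,|A+Y_-|^{-N/2}\,|S+Z_0|^t\,|S|^{-(m+t)/2}.
\]
By Step 1 and \eqref{mob}, this is a positive mixture of the functions $|A|^{\nu/2}|A+Y(Z)|^{-N/2}\propto q_A(Y(Z))$.

\medskip\noindent{\em Step 3. Lowering the degrees of freedom.}

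If $B'\sim\Be(k+b,t-b)$, then \eqref{mean1}, applied to $B^{1/2}HB^{1/2}$, gives
\[
\ell_{k,b}(H,B)=\EE\,\ell_{k,t}(H,B^{1/2}B'B^{1/2}).
\]
The symmetry $\ell_{a,b}(H,B)=\ell_{b,a}((I+H)^{-1}-I,\,I-B)$ lets us raise the first index in the same way. Thus $\ell_{k,b}(\cdot,B)$ is a positive mixture of the functions $\ell_{\nu,t}(\cdot,B'')$, and also of the functions $\ell_{m,t}(\cdot,B'')$, with $0<B''<I$. Together with Step 2, this proves \eqref{mix}.

\medskip\noindent{\em Step 4. The average of the measures.}

Let $\bar\mu=\EE\,\mu_{B_1,B_2}$. By \eqref{mix}, \eqref{mean1} and independence, $\int q_A\,d\bar\mu=1$ for all $A>0$. In other words, $w(X)=\int g(Y|X)\,\bar\mu(dY)$ satisfies $\int w\,\ph_A=1$ for all $A$. Uniqueness of the Laplace transform gives $w=1$ almost everywhere. A second application shows that $\bar\mu$ is the Lebesgue measure. By \eqref{mix}, the expectation in the lemma is at most $\int|Qh|\,d\bar\mu=\delta$. \hfill$\Box$

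\bigskip
\noindent{\bf Proof of Lemma \ref{lem:kernel}.}
A simultaneous congruence of all the matrices changes neither $\kappa$ nor $\delta$, so we may take $A=I$. Then $\kappa(A_j,I)=|I-D_j^2|^{1/2}$. Define
\[
K_b(B)=\sum_j\theta_j\,|I-D_j^2|^{k/2}\,|I-(D_jB)^2|^{-(k+b)/2}.
\]
This is the diagonal of the kernel in Lemma \ref{lem:split}. By that lemma and Lemma \ref{lem:diag},
\begin{equation}\label{small}
\EE|K_b(B)|^{1/2}\le s\sqrt\delta\qquad\text{if }B\sim\Be(k,b),\quad r-1<b\le M/2 .
\end{equation}
The sum to be bounded corresponds to $b=\infty$. We reach it along a random holomorphic curve.

\medskip\noindent{\em Step 1. The curve.}

Let $U\sim W(k,I)$. Independently, let $L$ be the Bartlett factor of $W(b,I)$. It is lower triangular with independent entries, standard normal below the diagonal, and $L_{ii}^2\sim\chi^2_{b-i+1}$. Given $U$, the matrix $U^{-1/2}LL^TU^{-1/2}$ is $W(b,U^{-1})$. By Section \ref{sec:not},
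\begin{equation}\label{exact}
U^{1/2}(U+LL^T)^{-1}U^{1/2}\sim\Be(k,b).
\end{equation}
Put $b=M/z^2$ for $0<z\le8/5$. Then $b\ge25r/16$, and $b\le M/2$ when $z\in[3/2,8/5]$.

Let $\Xi=(\xi_{il})$ be lower triangular with independent standard normal entries, independent of $U$. For complex $|z|<2$, define a lower triangular matrix $T(z)$ by
\[
T_{il}(z)=\frac{z\,\xi_{il}}{\sqrt M}\quad(l<i),\qquad
T_{ii}(z)=w_i(z)\exp\Big\{\frac{z\,\xi_{ii}}{\sqrt{2M}\,w_i(z)}\Big\},\qquad w_i(z)=\sqrt{1-\frac{(i-1)z^2}M}.
\]
It is holomorphic because $r\le M/4$. With $\bar U=U/M$, set
\[
Z(z)=\bar U^{1/2}\big(z^2\bar U+T(z)T(z)^T\big)^{-1}\bar U^{1/2},\qquad B(z)=z^2Z(z).
\]
For real $z\in(0,8/5]$, $B(z)$ is the matrix \eqref{exact} with $L$ replaced by $\sqrt b\,T(z)$.

The laws of these two triangular matrices differ only on the diagonal. With $a=(b-i+1)/2$, the variable $\log(L_{ii}^2/2a)$, whose density is $a^ae^{ay-ae^y}/\Gamma(a)$, is replaced by a $N(0,1/a)$ variable. By Stirling's formula, the Kullback--Leibler divergence of the normal law from the exact one is
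\[
\log\Gamma(a)-a\log a+ae^{1/(2a)}-\tfrac12\log\frac{2\pi e}a\ \le\ \frac1{12a}+a\Big(e^{1/(2a)}-1-\frac1{2a}\Big)\ \le\ \frac Ca .
\]
As $a\ge r/4$, the sum over $i$ is at most $C$. The entropy inequality gives a transfer rule, valid for each fixed $z\in(0,8/5]$:
\begin{equation}\label{transfer}
\PP\{(U,L)\in\mathcal E\}\le\eta<1\quad\Longrightarrow\quad\PP\{(U,\sqrt b\,T(z))\in\mathcal E\}\le C/\log(1/\eta).
\end{equation}

\medskip\noindent{\em Step 2. Bounds on the curve.}

Since $\EE\|U\|\le CM$ and $\EE\|\Xi\|\le2\sqrt r$, the event
\[
\Omega_1=\{\|U\|\le C_1M,\ \|\Xi\|\le C_1\sqrt M\}
\]
has probability at least $0.9$ for a suitable $C_1$. On $\Omega_1$ we have $\|T(z)\|\le C$ and $|T_{ii}(z)|\ge c$ for $|z|\le1.8$. By Cauchy's estimate, $\|T'(z)\|\le C$ for $|z|\le1.7$.

We claim that there is an event $\Omega_2\subset\Omega_1$ of probability at least $0.8$ on which
\begin{equation}\label{smin}
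\sigma_{\min}(T(z))\ge c\qquad\text{for all }z\in[0,8/5].
\end{equation}
For integer $b$, one has $\PP\{\sigma_{\min}(L)<\sqrt b-\sqrt r-x\}\le e^{-x^2/2}$ \cite[Theorem II.13]{ds}. For real $b$, obtain $L$ from the factor for $\lfloor b\rfloor$ by adding independent $\chi^2_{b-\lfloor b\rfloor}$ variables to the squared diagonal entries. This changes the matrix by $O_P(\sqrt{\log(r+1)})$ in norm. Since $\sqrt r\le0.8\sqrt b$, it follows that $\PP\{\sigma_{\min}(L)<0.1\sqrt b\}\to0$ as $r\to\infty$, uniformly in $b\ge25r/16$. Apply \eqref{transfer} at the points of a sufficiently fine fixed grid in $(0,8/5]$, and use the bound on $T'$ between them. This proves the claim for $r\ge r_0$, an absolute constant. For $r<r_0$, \eqref{smin} holds on all of $\Omega_1$, because $\sigma_{\min}(T)\ge\prod_i|T_{ii}|/\|T\|^{r-1}$.

On $\Omega_2$, for real $z\in[0,8/5]$, we have $z^2\bar U+TT^T\ge cI$ and $TT^T\ge cz^2\bar U$. Consequently,
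\begin{equation}\label{beta}
0\le B(z)\le\beta I\qquad\text{with an absolute constant }\beta<1.
\end{equation}
By the bound on $T'$, there is an absolute $\rho_1>0$ such that, in the complex $\rho_1$-neighbourhood of $[0,8/5]$, $Z$ is holomorphic, $\|Z\|\le C$ and $\|B\|\le(1+\beta)/2$. In that neighbourhood put
\[
\Phi_j(z)=\frac{kz^2+M}2\sum_{l\ge1}\frac{z^{4l-2}}l\Tr\big[(D_jZ(z))^{2l}\big],\qquad
G_j(z)=|I-D_j^2|^{k/2}e^{\Phi_j(z)},\qquad G=\sum_j\theta_jG_j .
\]
Expanding the logarithm of the determinant shows that
\begin{equation}\label{ends}
G(z)=K_{M/z^2}(B(z))\quad\text{for }z\in(0,8/5],\qquad G(0)=\sum_j\theta_j\,\kappa(A_j,I)^k .
\end{equation}
Since $\|D_j\|<1$, the $l$-th trace is at most $\|D_j\|_F^2\|Z\|^{2l}$ in modulus. So $\Phi_j$ is holomorphic and $|\Phi_j|\le CM\|D_j\|_F^2$. Cauchy's estimate then yields
\begin{equation}\label{lip}
|\Phi_j'(z)|\le C_2M\|D_j\|_F^2\qquad\text{within distance }\rho_1/2\text{ of }[0,8/5].
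\end{equation}

\medskip\noindent{\em Step 3. A bound on $G$ that is free of the dimension.}

If $0<B\le\beta I$, then $B^{1/2}D_jBD_jB^{1/2}\le\beta B^{1/2}D_j^2B^{1/2}$, and hence $|I-(D_jB)^2|\ge|I-\beta D_j^2B|$. Also, $(1-x)/(1-\beta x)\le e^{-(1-\beta)x}$ for $0\le x<1$. Using \eqref{beta} and $k\ge M/2$, we obtain on $\Omega_2$, for real $z\in(0,8/5]$,
\begin{equation}\label{margin}
0<G_j(z)\le\ell_{k,b}\big(-\beta D_j^2,B(z)\big)\,\exp\{-(1-\beta)M\|D_j\|_F^2/4\}.
\end{equation}
Let $\rho_2=\min\{\rho_1/2,\ (1-\beta)/(8C_2)\}$, and let $\calO$ be the $\rho_2$-neighbourhood of $[0,8/5]$. Fix a $\rho_2$-net of this segment inside $(0,8/5]$. Its size is an absolute constant.

Under the exact law $\Be(k,b)$, \eqref{mean1} and Markov's inequality show that $\max_j\ell_{k,b}(-\beta D_j^2,B)>C_3s$ has probability at most $1/C_3$. Take $C_3$ large and apply \eqref{transfer}. We get an event $\Omega_3\subset\Omega_2$, of probability at least $0.7$, on which the first factor on the right of \eqref{margin} is at most $C_3s$ for all $j$ and all points of the net.

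Every $z\in\calO$ lies within $2\rho_2$ of a point of the net. By \eqref{lip}, moving from that point to $z$ multiplies $|G_j|$ by at most $\exp\{2\rho_2C_2M\|D_j\|_F^2\}$. The exponential factor in \eqref{margin} absorbs this. Therefore, on $\Omega_3$,
\begin{equation}\label{bounded}
|G(z)|\le C_3s\qquad\text{for all }z\in\calO .
\end{equation}

\medskip\noindent{\em Step 4. Extrapolation to $z=0$.}

By \eqref{small}, \eqref{ends}, Markov's inequality and \eqref{transfer}, there is $C_4\ge C_3$ such that, for each $z\in[3/2,8/5]$,
\[
\PP\big(\Omega_3\cap\{|G(z)|>C_4s^2\delta\}\big)\le0.1 .
\]
By Fubini's theorem, there is an outcome in $\Omega_3$ for which the compact set
\[
E=\{z\in[3/2,8/5]:\ |G(z)|\le C_4s^2\delta\}
\]
has length at least $1/20$. Fix this outcome. In view of \eqref{bounded}, Lemma \ref{lem:two} applies to $G/(C_4s^2)$ with $\epsilon=\delta$. The domain $\calO$ is fixed, so $P(0)\ge c$ and $\sup P\le C$. Hence $|G(0)|\le C_4s^2\delta^c$. By \eqref{ends}, $G(0)$ is the sum in the lemma, whatever the outcome. \hfill$\Box$

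\bigskip
\noindent{\bf Proof of Theorem \ref{th:main}.}
The function $F(\lambda)=\sum_{i,j}\theta_i\theta_j\kappa(A_i,A_j)^\lambda$ is holomorphic and bounded by one in the right half-plane. By Lemma \ref{lem:kernel}, $|F|\le\epsilon:=\min(1,C_5s^2\delta^{c_1})$ on $E=[M/2,3M/4]$.

For the half-plane, $g_\calO(\nu,x)=\log\frac{\nu+x}{\nu-x}\ge2x/\nu$ when $0<x<\nu$. So $P(\nu)\ge cM^2/\nu$ in Lemma \ref{lem:two}, while $\sup P\le CM$ by scaling. Hence $F(\nu)\le\epsilon^{c_2M/\nu}$. Since $\epsilon\le1$, we may decrease $c_2$ so that $c_2\le1/2$ and $C_5^{c_2}\le4$. Lemma \ref{lem:trace} now gives
\[
\|h\|_1^2\le sF(\nu)\le4s^2\,\delta^{c_1c_2M/\nu}.
\]
As $M/\nu=\min(1,m/\nu)$, the theorem holds with $c_0=c_1c_2/2$. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{th:oracle}.}
Let $\Pi$ be the largest number of subsets of an $n$-point set that are cut out by $\calS_s$. The Vapnik--Chervonenkis inequality \cite[Theorem 3.1]{dl} gives $\EE\Delta(f)\le2\sqrt{\log(2\Pi)/n}$.

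For fixed $A_1,\dots,A_{2s}$, the sets in $\calS_s$ are the positivity sets of a linear space of dimension at most $2s$. For a finite dictionary this gives $\Pi\le p^{2s}(n+1)^{2s}$. For the whole cone, absorb the factors $|A_j|^{\nu/2}$ into the $t_j$. Membership of $Y$ is then decided by the sign of
\[
\sum_jt_j\prod_{l\ne j}|A_l+Y|^{(m+\nu)/2}.
\]
This is a polynomial of degree $d\le sr(m+\nu)$ in $v\le4sr^2$ parameters. By Warren's bound \cite[Corollary 2.1]{gj}, $\Pi\le(8edn/v)^v$ if $n\ge v$, and $\Pi\le2^v$ otherwise. In both cases $\EE\Delta(f)\le C\sqrt{V/n}$.

Let $u\in\calF_s$. The set $\{Q\hat f>Qu\}$ belongs to $\calS_s$, and $Q$ is a contraction in $L^1$. Thus
\[
\tfrac12\|Q\hat f-Qu\|_1\le\Delta(\hat f)+\Delta(u)\le2\Delta(u)+1/n\le\|f-u\|_1+2\Delta(f)+1/n .
\]
Theorem \ref{th:main}, applied to $(\hat f-u)/2$, which has at most $2s$ terms, yields
\[
\|\hat f-u\|_1\le8s\big(\|f-u\|_1+2\Delta(f)+1/n\big)^\alpha .
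\]
Inequality \eqref{oracle} follows from Jensen's inequality and the triangle inequality.

For \eqref{mle} we use the standard argument for convex models \cite[Chapter 4]{geer}. Put $\tilde q=Q\tilde f$ and $w=(\tilde q-q)/(\tilde q+q)$. Since $(\tilde q+q)/2$ belongs to the model, $0\le\int\log(1+w)\,d\PP_n\le\int w\,d\PP_n$. On the other hand,
\[
\int wq=-\frac12\int\frac{(\tilde q-q)^2}{\tilde q+q}\le-\frac14\|\tilde q-q\|_1^2 .
\]
We have $|w|\le1$, and the upper level sets of $w$ belong to $\calS_p$. So $\|\tilde q-q\|_1^2\le8\Delta(f)$, with $\Delta$ computed for $s=p$. For this class $\Pi\le(n+1)^p$. Apply Theorem \ref{th:main} to $(\tilde f-f)/2$ and use Jensen's inequality. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{th:low}.}
We first construct two priors for a Gaussian shift, by the usual oscillation argument of deconvolution theory. Let $\phi_v$ be the $N(0,v)$ density. Put
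\[
w=\log n,\qquad v=(\rho+1/w)^{-1},\qquad\omega^2=(\log n+C_6)/v,\qquad x_l=l\pi/\omega\quad(l\in\mathbb Z).
\]
Let $\mu_0$ and $\mu_1$ be the probability measures with weights proportional to $\phi_w(x_l)$ on the points with even and with odd $l$, respectively. Note that
\[
\phi_w(x)\,\phi_{1/\rho}(y-x)=\phi_{w+1/\rho}(y)\,\phi_v(x-v\rho y).
\]
By the Poisson summation formula, and since $w\ge v$,
\[
(\mu_i*\phi_{1/\rho})(y)=\phi_{w+1/\rho}(y)\,\big[1+O(e^{-v\omega^2/2})\big]\quad\text{uniformly in }y .
\]
Now condition both measures on $|x|\le2\log n$. This removes mass $O(n^{-2})$ and leaves $p\le C(\log n)^{3/2}$ points. The squared Hellinger distance between the two densities $\mu_i*\phi_{1/\rho}$ is then $O(e^{-C_6}/n+n^{-2})$. Integration against $\cos(\omega x)$ shows that
\[
\|\mu_0*\phi_1-\mu_1*\phi_1\|_1\ge2e^{-\omega^2/2}\ge c\,n^{-\rho/2},
\]
where $c$ depends only on $C_6$.

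Take $A_l=(1+\epsilon_l)I$ with $\epsilon_l=x_l\sqrt{2/(\nu r)}$, and let $f_i=\sum_l\mu_i(\{x_l\})\ph_{A_l}$. Under $\ph_I$ one has $\Tr X^{-1}\sim\chi^2_{\nu r}$. So, jointly in $l$ and with $\zeta\sim N(0,1)$,
\[
\log\frac{\ph_{A_l}}{\ph_I}=\frac{\nu r}2\log(1+\epsilon_l)-\frac{\epsilon_l}2\Tr X^{-1}\ \Longrightarrow\ x_l\zeta-\frac{x_l^2}2 .
\]
Put $N=m+\nu$. Under $q_I$, representation \eqref{exact} and the delta method show that $B-(\nu/N)I\to0$ in probability and that $(\nu r-N\Tr B)/\sqrt{2\nu r}\Rightarrow N(0,\rho)$. Therefore
\[
\log\frac{q_{A_l}}{q_I}=\frac{\epsilon_l}2(\nu r-N\Tr B)-\frac{\epsilon_l^2}4(\nu r-N\Tr B^2)+o(1)\ \Longrightarrow\ \sqrt\rho\,x_l\zeta-\frac{\rho x_l^2}2 .
\]
The limiting likelihood ratios have mean one, so the likelihood ratios are uniformly integrable. Hence $\|f_0-f_1\|_1$ and the Hellinger distance between $Qf_0$ and $Qf_1$ converge to the two Gaussian quantities above. For a large absolute $C_6$, the laws of the $n$ observations are eventually within $1/2$ in total variation. Le Cam's two-point bound completes the proof. \hfill$\Box$

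\bigskip
\noindent{\bf Proof of Proposition \ref{prop:price}.}
By Jensen's inequality, $\EE\psi^2(Y_1)\ge\int\ph_A^3/\int\ph_A^2$. Put $\gamma=\nu+r+1$ and $\Lambda(t)=\log\int\ph_A^t$ for $t\ge1$. Up to an affine function of $t$,
\[
\Lambda(t)=\sum_{i=1}^r\log\Gamma\Big(\frac{t\gamma-r-i}2\Big)-\frac r2\,(t\gamma-r-1)\log t .
\]
The inequality $(\log\Gamma)''(x)\ge1/x+1/(2x^2)$ gives
\[
\Lambda''(t)\ge\sum_{i=1}^r\Big(\frac\gamma{2t}+\frac{r+i+1}{2t^2}\Big)-\frac{r\gamma}{2t}-\frac{r(r+1)}{2t^2}=\frac{r(r+1)}{4t^2}.
\]
Thus $\Lambda(t)+\frac14r(r+1)\log t$ is convex. Since $\Lambda(1)=0$, we get $\Lambda(3)-2\Lambda(2)\ge\frac14r(r+1)\log(4/3)$, which is the claim. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem{adp} Abramovich, F., De Canditiis, D., Pensky, M. (2018) Solution of linear ill-posed problems by model selection and aggregation. {\it Electron. J. Statist.}, {\bf 12}. \texttt{arXiv:1710.10921}

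\bibitem{ashtiani} Ashtiani, H., Ben-David, S., Harvey, N., Liaw, C., Mehrabian, A., Plan, Y. (2020) Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. {\it J. ACM}, {\bf 67}. \texttt{arXiv:1710.05209}

\bibitem{chen} Chen, C.-F., Garza-Vargas, J., Tropp, J.A., van Handel, R. (2024) A new approach to strong convergence. \texttt{arXiv:2405.16026}

\bibitem{cook} Cook, J.R., Stefanski, L.A. (1994) Simulation-extrapolation estimation in parametric measurement error models. {\it J. Amer. Statist. Assoc.}, {\bf 89}, 1314--1328.

\bibitem{dalal} Dalal, S.R., Hall, W.J. (1983) Approximating priors by mixtures of natural conjugate priors. {\it J. R. Stat. Soc. B}, {\bf 45}, 278--286.

\bibitem{ds} Davidson, K.R., Szarek, S.J. (2001) Local operator theory, random matrices and Banach spaces. In {\it Handbook of the Geometry of Banach Spaces}, Vol. 1, 317--366. North-Holland.

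\bibitem{dl} Devroye, L., Lugosi, G. (2001) {\it Combinatorial Methods in Density Estimation.} Springer.

\bibitem{tuan} Do Ngoc Tuan, Dao Quang Hiep (2026) Optimal recovery from moments and polynomial-time density estimation for Gaussian location mixtures. \texttt{arXiv:2611.36890}

\bibitem{fk} Faraut, J., Kor\'anyi, A. (1994) {\it Analysis on Symmetric Cones.} Oxford University Press.

\bibitem{gj} Goldberg, P.W., Jerrum, M.R. (1995) Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. {\it Machine Learning}, {\bf 18}, 131--148.

\bibitem{gupta} Gupta, P., Pensky, M. (2016) Solution of linear ill-posed problems using random dictionaries. \texttt{arXiv:1605.07913}

\bibitem{haff} Haff, L.R., Kim, P.T., Koo, J.-Y., Richards, D.St.P. (2011) Minimax estimation for mixtures of Wishart distributions. {\it Ann. Statist.}, {\bf 39}, 3417--3440.

\bibitem{helstrom} Helstrom, C.W. (1976) {\it Quantum Detection and Estimation Theory.} Academic Press.

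\bibitem{kimsen} Kim, T., Sen, B. (2026) Empirical Bayes estimation and inference via smooth nonparametric maximum likelihood. \texttt{arXiv:2603.27843}

\bibitem{leema} Lee, J., Ma, C. (2026) Dimension-free comparison inequalities between $f$-divergences for Gaussian location mixtures. \texttt{arXiv:2610.25070}

\bibitem{leiner} Leiner, J., Duan, B., Wasserman, L., Ramdas, A. (2025) Data fission: splitting a single data point. {\it J. Amer. Statist. Assoc.}, {\bf 120}.

\bibitem{muirhead} Muirhead, R.J. (1982) {\it Aspects of Multivariate Statistical Theory.} Wiley.

\bibitem{pensky} Pensky, M. (2016) Solution of linear ill-posed problems using overcomplete dictionaries. {\it Ann. Statist.}, {\bf 44}. \texttt{arXiv:1408.3386}

\bibitem{geer} van de Geer, S. (2000) {\it Empirical Processes in M-Estimation.} Cambridge University Press.

\end{thebibliography}
\end{document}
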